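# Nonlinearities Improve Transferability Exponentially on Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph filters and graph neural networks (GNNs) can be moved between graphs sampled from a common graphon, with an error that grows with the slope of their frequency responses. Ruiz, Chamon and Ribeiro conjectured that nonlinearities ease this tradeoff between transferability and discriminability. Their theory concerns fixed graphs, but their control experiment uses delayed convolutions, in which the graph changes between hops. We determine how much of the theory survives in that setting. We show that (i) the largest slope of a transferable delayed filter on $n$ nodes is of order $\log n$, with an explicit sharp constant, whereas fixed graphs allow order $\sqrt n$; and (ii) ReLU networks of polynomial size, built from the same delayed filters, measure the spectral content of a signal at the fixed-graph rate, up to a logarithm. As a result, telling apart two frequency bands at distance $\delta$ takes $\exp(\Theta(1/\delta))$ nodes with linear filters and $O(\delta^{-2}\log(1/\delta))$ nodes with GNNs. No method can do so with $o(\delta^{-2})$ nodes.

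## I. Introduction

The coefficients of a graph convolution do not depend on the graph, so a model designed on a small graph can be run on a large one. Ruiz, Chamon and Ribeiro [1] bound the resulting error when both graphs are sampled from one graphon. On stochastic graphs with $n$ nodes, the Lipschitz constant $A_h$ of the frequency response contributes about $A_h\sqrt{\log n/n}$ to their bound. Steep filters separate nearby frequencies, but they need larger graphs. The authors conjecture that GNNs have a better tradeoff, because nonlinearities move information to frequencies that are easier to process.

They test this on two problems. In movie recommendation the graph is fixed, and the unregularized GNN is only slightly ahead of the filter. In flocking the advantage is clearer. There each hop takes one time step, so powers of the shift operator are replaced by products of different shift operators [2]. The theorems of [1] do not cover these *delayed* convolutions.

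We ask whether they can be extended to do so. We keep the stochastic graph model of [1] and redraw a fixed fraction of the edges, however small, at every step. Each snapshot has the same distribution as before, and the limit is the same graphon filter. For linear filters the extension is false, and we find the exact limit on their slope (Thm. 1). For suitably constructed GNNs, polynomial graph sizes remain sufficient (Thms. 2 and 3).

Together these results prove a precise form of the conjecture. The number of nodes needed to tell apart two bands at distance $\delta$ is as follows (Thm. 4).

| | Fixed graph | Time-varying graph |
|---|---|---|
| Linear filters | $\Theta(\delta^{-2})$ | $\exp(\Theta(1/\delta))$ |
| ReLU GNNs | $\Theta(\delta^{-2})$ | $O(\delta^{-2}\log(1/\delta))$ |
| Any method | $\Omega(\delta^{-2})$ | $\Omega(\delta^{-2})$ |

### A. Related Work

Transferability bounds under various assumptions are given in [3]–[7]. They are upper bounds for graphs that stay fixed while the model is evaluated. Paper [8] shows that a nonlinearity can enlarge the set of signals that a stable filter bank distinguishes, but does not relate this to graph size.

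The closest works study random link failures. Isufi et al. [9] bound the variance of a delayed filter in terms of its taps and advise caution with high orders. Gao et al. [10] and Hadou et al. [11] prove stability under a Lipschitz condition on a multivariate frequency response. Their GNN bounds propagate the filter bound through the layers, so they do not separate the two architectures. We know of no earlier sharp limit on the slope of these filters, and no earlier superpolynomial gap in graph size between filters and GNNs.

Our proofs borrow several ideas. Lemma 3 adapts the interpolation proof of Bernstein's inequality [12], and is related to limits on analytic extrapolation [13]. Lemma 2 combines an energy increment argument, as in [14], with the Hilbert–Schmidt estimate for Lipschitz functions of operators [15]. It is close in spirit to analyses of the inexact Lanczos method [16] and the noisy power method [17]. Unlike Lanczos, it uses no inner products between vectors from different times.

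**Notation.** On $\mathbb R^n$ we use $\langle a,b\rangle=\frac1n\sum_i a_ib_i$, its norm $\|a\|$, and $\|a\|_1=\frac1n\sum_i|a_i|$. Functions carry the $L^2$ norm. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Products, quotients and inequalities of vectors are entrywise. Constants $C$ may change from line to line.

## II. Preliminary Definitions

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We write $T$ for its integral operator and $\rho=\|T\|$. Note that $\|T\|_F\le1$. The graphon filter with frequency response $h$ maps a signal $X$ to $h(T)X$.

### A. Time-Varying Graphs

**Definition 1** (Time-varying stochastic graph). Draw labels $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Given the labels, the adjacency entries $[\mathbf S(t)]_{ij}=[\mathbf S(t)]_{ji}$, $i\le j$, are independent stationary Markov chains. At each step an entry is redrawn from $\mathrm{Bernoulli}(W(u_i,u_j))$ with probability $p$, and is kept otherwise.

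The case $p=0$ is the stochastic graph of [1]. We fix the output time $t$ and write
$$S_k=\mathbf S(t-k)/n,\qquad M_{ij}=W(u_i,u_j)/n,\qquad \Pi F=(F(u_1),\dots,F(u_n)).$$
Thus $\|S_k\|\le1$ and $\|M\|_F\le1$. The input $x=\Pi X$ is constant in time. We compare an output $y$ with a graphon signal $Y$ at the sampled labels, through $\|y-\Pi Y\|$.

### B. Delayed Filters and Delayed GNNs

The delayed shift acts on time-dependent graph signals by $(\mathcal Sf)(t)=\frac1n\mathbf S(t-1)f(t-1)$. The *delayed filter* with taps $h_0,\dots,h_{K-1}$ outputs
$$y=h(\mathcal S)x=\sum_{k=0}^{K-1}h_kS_1\cdots S_kx. \tag{1}$$
A *delayed GNN* has layers $f^a_\ell=\sigma\big(\sum_b h^{ab}_\ell(\mathcal S)f^b_{\ell-1}\big)$ and a linear readout, as in [1, Sec. V-B]. We take $\sigma$ to be the ReLU. The input features are $x$ and the constant $\mathbf 1$, which supplies biases. The *size* is the number of coefficients. Without $\sigma$, a network of any depth and width reduces to $h(\mathcal S)x+\tilde h(\mathcal S)\mathbf 1$, which we call a *linear network*.

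We use two assumptions. The second is essentially the filter assumption of [1], and does not require $h$ to be a polynomial.

**AS1.** For some $\eta>0$ we have $\eta\le W\le1-\eta$. Moreover, $|X|\le1$.

**AS2.** On $[-1,1]$ we have $|h|\le1$, and $h$ is $A_h$-Lipschitz with $A_h\ge1$. On $[-c,c]$ it is $a_h$-Lipschitz, where $0<c\le1$.

## III. Transferability of Delayed Graph Filters

We first record the fixed-graph baseline. It follows from a residual argument of the kind used in [3], and we claim no novelty for it.

**Lemma 1** (Fixed graphs). *Under AS1–AS2, for $N=M$ and for $N=S_1$,*
$$\big(\mathbb E\|h(N)x-\Pi h(T)X\|^2\big)^{1/2}\le\frac{8A_h}{c\sqrt n}+2a_hc. \tag{2}$$

*Proof.* See Appendix A.

Fixed graphs therefore allow slopes of order $\sqrt n$ outside $[-c,c]$. A steep bounded polynomial has very large taps, but on a fixed graph their contributions cancel. Fresh noise at each hop prevents this cancellation.

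**Proposition 1** (One large tap prevents transfer). *Assume AS1, $\|X\|>0$ and $p>0$, and let $0<r<\rho$. There is $C=C(\eta,p,r,\rho,\|X\|)$ such that, for every filter (1), every vector $y^*$ determined by the labels, and every $1\le j\le e^{\sqrt n}$,*
$$\mathbb P(\|y-y^*\|\le1)\le C\Big(\frac{n}{r^j|h_j|}+\frac1{\sqrt n}\Big). \tag{3}$$

*Proof.* See Appendix B.

In effect, a transferable filter must be $O(n)$ on complex discs of radius less than $\rho$. This determines its largest possible slope.

**Definition 2** (Transferable slope). Fix $W$, $X$, $p$ and $\varepsilon\in(0,1]$. Consider the filters with at most $e^{\sqrt n}$ taps and $|h|\le1$ on $[-1,1]$ for which $\|h(\mathcal S)x-\Pi h(T)X\|\le\varepsilon$ with probability at least $1/2$. We denote by $\mathcal A_n(\lambda)$ the supremum of $|h'(\lambda)|$ over these filters.

**Theorem 1** (Sharp limit for delayed filters). *Assume AS1, $\|X\|>0$ and $p>0$. For every $|\lambda|<\rho$,*
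$$\lim_{n\to\infty}\frac{\mathcal A_n(\lambda)}{\log n}=\frac4\pi\cdot\frac{\rho}{\rho^2-\lambda^2}. \tag{4}$$

*Proof.* See Appendix C.

The theorem holds for each graphon and signal individually, so smoothness, eigengaps and bandlimited inputs do not help. The frequency $\lambda$ need not even occur in $X$. The limit is also independent of $p$ and $\varepsilon$.

**Remark 1.** AS2 alone gives no guarantee for delayed filters. The Chebyshev polynomial of degree $K$, divided by $K^2$, is $1$-Lipschitz on $[-1,1]$. Its value at $ir$ grows exponentially in $K$, and hence so does $\max_j r^j|h_j|$. By (3), when $K$ is a large multiple of $\log n$, its error exceeds $1$ with probability tending to one.

## IV. Transferability of Delayed GNNs

Thm. 1 concerns fixed linear combinations of $x,\mathcal Sx,\mathcal S^2x,\dots$. We now show that the Gram matrices of these signals retain the spectral information that such combinations lose, and that a GNN can extract it.

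### A. Noisy Diffusion Sequences

The next lemma is deterministic. In a finite-dimensional real Hilbert space, let $M$ be self-adjoint with $\|M\|_F\le1$, and let $\|x\|\le1$. Take operators $B_1,\dots,B_K$ and vectors $x_0,\dots,x_K$ with $\|B_k-M\|\le\nu$ and $\|x_k-x\|\le\nu$, where $\nu\le1$. Define lists of columns
$$Z_0=[x_0],\qquad Z_k=[x_k,\ B_kZ_{k-1}].$$
Let $P_k$ be the orthogonal projection onto the span of $Z_k$, and let $Q_k=P_{k-1}B_k^*B_kP_{k-1}$. Split a function into even and odd parts as $g(\lambda)=\alpha(\lambda^2)+\lambda\beta(\lambda^2)$, and set
$$\theta_k(g)=\langle x_{k-1},\alpha(Q_k)x_{k-1}\rangle+\langle x_k,B_k\beta(Q_k)x_{k-1}\rangle. \tag{5}$$
Since $\|B_k\beta(Q_k)x_{k-1}\|^2=\langle x_{k-1},Q_k\beta(Q_k)^2x_{k-1}\rangle$, the value $\beta(0)$ is irrelevant. For the same reason, the linear functional $\theta_k$ satisfies $|\theta_k(g)|\le8\max_{[-2,2]}|g|$.

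**Lemma 2** (Spectral measurement under changing noise). *If $g$ is $A$-Lipschitz and vanishes on $[-c,c]$, with $0<c\le1$, then for an absolute constant $C$,*
$$\frac1K\sum_{k=1}^K\big|\theta_k(g)-\langle x,g(M)x\rangle\big|\le\frac{CA}{c}\big(\nu+K^{-1/2}+\nu^2K^{1/2}\big). \tag{6}$$

*Proof.* See Appendix D.

The span of $Z_k$ may be far from the noiseless Krylov subspace. The proof shows that, for most $k$, it is nevertheless almost invariant under $M^2$. With $K\approx\nu^{-2}$, the error is linear in the noise.

### B. GNN Transferability

**Theorem 2** (Spectral content at the fixed-graph rate). *There is $C=C(\eta)$ with the following property. For every $h$ satisfying AS2 and every $n_0\ge3$, there is a delayed GNN of size at most $n_0^C$ such that, for all $(W,X)$ satisfying AS1, all $p\in[0,1]$ and all $n\ge n_0$,*
$$\mathbb E\max_i\big|y_i-\langle X,h(T)X\rangle\big|\le\frac{CA_h}{c}\sqrt{\frac{\log n_0}{n_0}}+a_hc. \tag{7}$$

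*Proof.* See Appendix E.

Taking $h$ to be a band-pass response, every node learns the energy of the signal in that band. The bound has the form of [1, Prop. 3], with a sampling term and a term from $[-c,c]$. One set of weights serves all these graphons and all sizes $n\ge n_0$.

The whole filtered signal can also be recovered, with a larger exponent.

**Theorem 3** (Transfer of a graphon filter by a GNN). *There is $\kappa=\kappa(\eta,c)$ with the following property. For every $h$ satisfying AS2 and every $\varepsilon\in(0,1/2]$, there is a delayed GNN of size at most $(A_h/\varepsilon)^\kappa$ such that, for all $(W,X)$ satisfying AS1, all $p\in[0,1]$ and all $n\ge(A_h/\varepsilon)^\kappa$,*
$$\mathbb P\big(\|y-\Pi h(T)X\|\le\varepsilon+a_hc\big)\ge1-\varepsilon.$$

*Proof.* See Appendix F.

### C. The Transferability-Discriminability Tradeoff

To compare the architectures, we give them the same task.

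**Definition 3** (Band discrimination). Let $\mathcal P,\mathcal Q\subset[-1,1]$ be closed sets at distance at least $\delta$, with $[-c,c]\subset\mathcal Q$. A model *discriminates from size $n_0$* if, for all $n\ge n_0$ and all $(W,X)$ satisfying AS1:

- $\mathbb P(\|y-x\|\le0.1)\ge0.9$ whenever all frequencies of $X$ lie in $\mathcal P$;
- $\mathbb P(\|y\|\le0.1)\ge0.9$ whenever all frequencies of $X$ lie in $\mathcal Q$.

The *critical size* of a class of models is the least $n_0$ it can achieve, maximized over $(\mathcal P,\mathcal Q)$.

**Theorem 4** (Exponential separation). *Fix $\eta=1/4$, $c=1/8$ and $p$. As $\delta\to0$, the critical size is:*

1. *$\exp(\Theta(1/\delta))$ for linear networks if $p>0$, and $\Theta(\delta^{-2})$ if $p=0$;*
2. *$O(\delta^{-2}\log(1/\delta))$ for delayed GNNs of size $\delta^{-O(1)}$;*
3. *$\Omega(\delta^{-2})$ for arbitrary functions of $x$ and the entire graph sequence.*

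*Proof.* See Appendix G.

Part 1 places no limit on depth, width or number of taps. Its proof also shows that, for a ramp response $h$, a linear network needs $e^{\Omega(A_h)}$ nodes to match Thm. 3 with $\varepsilon=0.1$. Nonlinearities thus give an exponential saving even when the target is linear.

### D. Discussion

**The role of scattering.** The construction follows the mechanism proposed in [1]. Nonlinearities form the products $(\mathcal S^ax)(\mathcal S^bx)$. The information we need lies in their network averages, which are low-frequency quantities and tolerate changing edges. The Gram matrices can be exponentially ill-conditioned, but an error in the averaging weights only perturbs the inner product. Lemma 2 absorbs this as additional noise.

**Scope.** The lower bound concerns the architecture of [1], [11], in which every time delay comes with a hop. It does not cover filters that also store past states at each node. Our GNNs obey the same restriction, and use neither node identifiers nor global pooling. Their weights may be exponentially large, so their individual filters need not satisfy AS2.

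## V. Conclusions

On time-varying graphs, the transferability guarantee for linear filters cannot be retained: their admissible slope falls from order $\sqrt n$ to the logarithmic limit (4). GNNs built from the same filters discriminate at the optimal graph size, up to a logarithm.

We have not determined whether that logarithm is necessary, or the best exponent in Thm. 3. We also do not show that training finds these networks. Finally, our graphs are dense, so the results do not describe the sparse geometric graphs of the flocking experiment.

## References

[1] L. Ruiz, L. F. O. Chamon, A. Ribeiro, "Transferability properties of graph neural networks," arXiv:2112.04629.

[2] E. Tolstaya et al., "Learning decentralized controllers for robot swarms with graph neural networks," CoRL, 2019.

[3] R. Levie et al., "Transferability of spectral graph convolutional neural networks," *JMLR*, 2021.

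[4] N. Keriven, A. Bietti, S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," NeurIPS, 2020.

[5] S. Maskey, R. Levie, G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," arXiv:2109.10096.

[6] E. Levin, Y. Ma, M. Díaz, S. Villar, "On transferring transferability: towards a theory for size generalization," arXiv:2505.23599.

[7] R. Holden, L. Ruiz, "A spectral framework for graph neural operators: convergence guarantees and tradeoffs," arXiv:2510.20954.

[8] S. Pfrommer, F. Gama, A. Ribeiro, "Discriminability of single-layer graph neural networks," arXiv:2010.08847.

[9] E. Isufi, A. Loukas, A. Simonetto, G. Leus, "Filtering random graph processes over random time-varying graphs," arXiv:1705.00442.

[10] Z. Gao, E. Isufi, A. Ribeiro, "Stochastic graph neural networks," arXiv:2006.02684.

[11] S. Hadou, C. I. Kanatsoulis, A. Ribeiro, "Space-time graph neural networks with stochastic graph perturbations," arXiv:2210.16270.

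[12] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[13] L. Demanet, A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[14] A. Frieze, R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[15] F. Kittaneh, "On Lipschitz functions of normal operators," *Proc. AMS*, 1985.

[16] C. Musco, C. Musco, A. Sidford, "Stability of the Lanczos method for matrix function approximation," SODA, 2018.

[17] M. Hardt, E. Price, "The noisy power method: a meta algorithm with applications," NeurIPS, 2014.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

## Appendix A: Sampling Estimates and Proof of Lemma 1

We split $h$ as in [1]. Let $g=0$ on $[-c,c]$, $g=h-h(c)$ on $[c,1]$ and $g=h-h(-c)$ on $[-1,-c]$. Extend $g$ continuously by constants outside $[-1,1]$. Then $g$ is $A_h$-Lipschitz, $|g|\le2$, and
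$$|h-h(0)-g|\le a_hc\quad\text{on }[-1,1]. \tag{8}$$

For $N=M$ or $N=S_k$, put $\operatorname{res}(F)=N\Pi F-\Pi TF$. Its $i$th entry is $\frac1n\sum_j\big(nN_{ij}F(u_j)-TF(u_i)\big)$. Given $u_i$, the summands are independent. Those with $j\ne i$ are centered with variance at most $\|F\|^2$. The remaining one has unconditional second moment at most $4\|F\|^2$. Hence
$$\mathbb E\|\operatorname{res}(F)\|^2\le4\|F\|^2/n. \tag{9}$$
Telescoping over the hops, with $\|S_k\|\le1$, gives
$$\mathbb E\|S_1\cdots S_jx-\Pi T^jX\|\le2j/\sqrt n. \tag{10}$$

*Proof of Lemma 1.* All bounds are in root mean square. Write $X=\sum_j\hat X_j\varphi_j+X'$, where the sum runs over the orthonormal eigenfunctions with $|\lambda_j|>c/2$. There are at most $4/c^2$ of them, so $\sum_j|\hat X_j|\le2/c$. The spectral theorem gives
$$\|(g(N)-g(\lambda_j))\Pi\varphi_j\|\le A_h\|\operatorname{res}(\varphi_j)\|.$$
These components therefore contribute at most $4A_h/(c\sqrt n)$.

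Next, $g(T)X'=0$ and $\|T^kX'\|\le(c/2)^k$. Let $g_k(\lambda)=g(\lambda)/\lambda^k$, so that $|g_{k+1}|\le A_hc^{-k}$. Iterating
$$g_k(N)\Pi T^kX'=g_{k+1}(N)\big(\operatorname{res}(T^kX')+\Pi T^{k+1}X'\big)$$
bounds $g(N)\Pi X'$ by $\sum_{k\ge0}2^{1-k}A_h/\sqrt n=4A_h/\sqrt n$. The constant $h(0)$ causes no error, and the remainder (8) adds at most $2a_hc$. ∎

We also use the matrix Hoeffding inequality [18, Thm. 1.3]. For independent centered symmetric $n\times n$ matrices with $Y_l^2\preceq V_l$, where the $V_l$ are deterministic, it gives $\mathbb P(\|\sum Y_l\|>s)\le2n\exp(-s^2/(8\|\sum V_l\|))$. For $S_k-M$, given the labels, we can take $\sum V_l=I/n$. Set $\nu_n=5\sqrt{\log n/n}$. Together with the scalar Hoeffding inequality, a union bound shows that
$$\mathcal G_n=\big\{\|S_k-M\|\le\nu_n\text{ and }\|(S_k-M)\mathbf 1\|_\infty\le\nu_n\text{ for }1\le k\le n\big\}$$
has probability at least $1-4/n$.

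## Appendix B: Proof of Prop. 1

The operator $T$ has a nonnegative eigenfunction $\varphi$ with eigenvalue $\rho$. Scale it so that $\int\varphi=\rho$. Then $\varphi=T\varphi/\rho$ takes values in $[\eta,1]$. Let $v=\Pi\varphi$, and let $\mathcal E_j$ be the event that $S_kv\ge rv$ for all $1\le k<j$.

Given $u_i$, the entry $(S_kv)_i$ is an average of $n$ independent variables in $[0,1]$, of which $n-1$ have mean $\rho v_i$. Hoeffding's inequality gives $\mathbb P(\mathcal E_{j+1}^c)\le Cnje^{-n/C}\le C/\sqrt n$. Also $\mathbb P(\|x\|<\|X\|/2)\le C/n$.

Define
$$\ell_j=S_{j-1}\cdots S_1\mathbf 1,\qquad w_j=\sum_{k\ge j}h_kS_{j+1}\cdots S_kx.$$
Then $\langle\mathbf 1,y-y^*\rangle$ equals $\langle\ell_j,S_jw_j\rangle$ plus terms that do not involve $S_j$. On $\mathcal E_j$ we have $\ell_j\ge r^{j-1}v$ and, for $j\ge2$,
$$\|\ell_j\|\ge\langle v,\ell_j\rangle\ge r\eta\|\ell_{j-1}\|_1\ge r\eta\|\ell_j\|_\infty.$$
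The outer inequality is immediate for $j=1$.

Condition on the labels and all snapshots except $S_j$. This fixes $\ell=\ell_j$, $w=w_j$ and $\mathcal E_j$. The entries of $nS_j$ on and above the diagonal are still independent. Every transition of their chains has probability at least $p\eta$, so each entry takes each of the values $0$ and $1$ with conditional probability at least $(p\eta)^2$.

The coefficients of these entries in $\langle\ell,S_jw\rangle$ are $\gamma_{ab}=(\ell_aw_b+\ell_bw_a)/n^2$ for $a<b$, and $\gamma_{aa}=\ell_aw_a/n^2$. They satisfy
$$\sum_{a\le b}\gamma_{ab}^2\ge\frac{\sum_{a,b}(\ell_aw_b+\ell_bw_a)^2}{4n^4}\ge\frac{\|\ell\|^2\|w\|^2}{2n^2},\qquad \max|\gamma_{ab}|\le\frac{2\|\ell\|_\infty\|w\|}{n^{3/2}}.$$
By the Berry–Esseen theorem, this sum lies in a given interval of length $2$ with probability at most $C(1+\max|\gamma_{ab}|)/s$, where $s$ is its standard deviation. Hence, for every $m>0$,
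$$\mathbb P\big(\|y-y^*\|\le1,\ \mathcal E_j,\ \|w_j\|\ge m\big)\le C\Big(\frac n{r^jm}+\frac1{\sqrt n}\Big). \tag{11}$$
Finally, $w_j=h_jx+S_{j+1}w_{j+1}$, so one of $\|w_j\|$ and $\|w_{j+1}\|$ is at least $|h_j|\|x\|/2$. Apply (11) at $j$ and $j+1$ with $m=|h_j|\|X\|/4$, and add the exceptional probabilities. ∎

## Appendix C: Proof of Thm. 1

**Lemma 3.** *Let $h$ be a polynomial with $|h|\le1$ on $[-r,r]$ and $|h|\le N$ on the disc $|z|\le r$, where $N\ge5$. For real $|\lambda|<r$,*
$$|h'(\lambda)|\le\frac{r}{r^2-\lambda^2}\Big(\frac4\pi\log N+5\Big).$$

*Proof.* Let $\tau=\frac4\pi\log N>2$ and $f(\zeta)=h\big(r\tanh(\zeta+\operatorname{artanh}(\lambda/r))\big)$. The map $\tanh$ sends the strip $|\operatorname{Im}\zeta|<\pi/4$ onto the unit disc. The three-lines theorem therefore gives $|f(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$ there.

Apply the residue theorem to $f(\zeta)/(\zeta^2\cos\tau\zeta)$ on the rectangle with sides $\operatorname{Im}\zeta=\pm1/2$ and $\operatorname{Re}\zeta=\pm k\pi/\tau$. The vertical contributions vanish as the integer $k$ grows. The residue at zero is $f'(0)$. The other residues have total modulus at most $\sum_{k\in\mathbb Z}\tau/(\pi^2(k+\frac12)^2)=\tau$. On the horizontal lines $|\cos\tau\zeta|\ge\sinh(\tau/2)$, so they contribute at most $4/(1-e^{-\tau})<5$ after division by $2\pi$. Thus $|f'(0)|\le\tau+5$, and $f'(0)=h'(\lambda)(r^2-\lambda^2)/r$. ∎

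**Upper bound.** Take $|\lambda|<r'<r<\rho$. For large $n$, Prop. 1 gives $|h_j|\le Cnr^{-j}$ for every filter in Definition 2. Hence $|h|\le Cn$ on $|z|\le r'$. Apply Lemma 3, let $n\to\infty$, and then let $r'\uparrow\rho$.

**A filter attaining the bound.** Fix $\gamma\in(0,1)$ and $\rho<r_0<r_1<r_2<r_3<R<1$. With $\tau=\frac4\pi(1-\gamma)\log n$, set
$$f(z)=\sin\big(\tau[\operatorname{artanh}(z/R)-\operatorname{artanh}(\lambda/R)]\big).$$
Then $|f|\le1$ on $(-R,R)$ and $|f|\le n^{1-\gamma}$ on $|z|<R$. By Cauchy's estimates, a Taylor polynomial $\tilde f$ of degree $O(\log n)$ is within $1/n$ of $f$ on $|z|\le r_3$, and satisfies $|\tilde f|\le n^{C_0}$ on $[-1,1]$.

Let $a$ be the least integer with $(r_3/r_2)^{2a}\ge C_0\log n$. Put $b=\lceil r_2^{-2a}\rceil$ and $\psi(z)=(1-z^{2a})^b$. Then:

- $0\le\psi\le1$ on $[-1,1]$;
- $\psi\le n^{-C_0}$ at real points with $r_3\le|z|\le1$;
- $|\psi-1|\le\exp(br_1^{2a})-1\to0$ on $|z|\le r_1$.

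Thus $h=\psi\tilde f/(1+1/n)$ has $K=(\log n)^{O(1)}$ taps and is bounded by $1$ on $[-1,1]$. For large $n$, Cauchy's estimates give
$$|h_k|\le2n^{1-\gamma}r_1^{-k},\qquad h'(\lambda)=(1+o(1))\frac{\tau R}{R^2-\lambda^2}.$$

**This filter transfers.** By Markov's polynomial inequality, $h$ is $K^2$-Lipschitz. Lemma 1 with $c=n^{-1/4}$ shows that $\|h(M)x-\Pi h(T)X\|\to0$ in probability.

With $v$ as in Appendix B, Hoeffding's inequality gives $Mv\le(\rho+o(1))v$ with probability tending to one. As $M$ is symmetric with nonnegative entries, this bounds $\|M\|$. We may therefore assume $\mathcal G_n$ and $\|M\|+\nu_n\le r_0$.

Put $E_j=S_j-M$ and $h^{[j]}(z)=\sum_{k\ge j}h_kz^{k-j}$. Expanding (1) in the $E_j$,
$$\Big\|y-h(M)x-\sum_{j\ge1}M^{j-1}E_jh^{[j]}(M)x\Big\|\le\sum_k|h_k|k^2\nu_n^2r_0^{k-2}=O(n^{-\gamma}\log n).$$
The term $j=1$ has norm at most $\nu_nK^2$. For $j\ge2$, condition only on the labels. The vector $w=h^{[j]}(M)x$ is then fixed, with $\|w\|\le Cn^{1-\gamma}r_1^{-j}$. Independence of the edges within one snapshot gives $\mathbb E\|ME_jw\|^2\le\|M\|_F^2\|w\|^2/n^2$. The terms $j\ge2$ thus have total expected norm at most $Cn^{-\gamma}\sum_j(r_0/r_1)^j\to0$.

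The error therefore tends to zero in probability. Letting $\gamma\downarrow0$ and $R\downarrow\rho$ proves (4). ∎

## Appendix D: Proof of Lemma 2

Fix $k$, and write $P=P_{k-1}$, $Q=Q_k$ and $E=B_k-M$. Define
$$N=P_kMP,\qquad L=(I-P_k)MP,\qquad R=P_kM(I-P).$$
Since $B_k$ maps the range of $P$ into that of $P_k$, we have $L=-(I-P_k)EP$. Hence $\|L\|\le\nu$.

Consider the potential $\Phi_k=\|P_kM^2P_k\|_F^2\in[0,1]$. Using $\|N\|_F^2+\|L\|_F^2\le1$,
$$\Phi_{k-1}=\|N^*N+L^*L\|_F^2\le\|N^*N\|_F^2+2\nu^2,$$
$$\Phi_k=\|NN^*+RR^*\|_F^2\ge\|N^*N\|_F^2+2\|R^*N\|_F^2.$$
Thus $\|R^*N\|_F^2\le\frac12(\Phi_k-\Phi_{k-1})+\nu^2$. By telescoping and Cauchy–Schwarz, the average of $\|R^*N\|_F$ over $k$ is at most $K^{-1/2}+\nu$.

Now let $\Delta_k=M^2P-PQ$. We have
$$\Delta_k=R^*N+(I-P)ML-P(ME+E^*M+E^*E)P.$$
Since $\|M\|_F\le1$ and $\operatorname{rank}P\le K$,
$$\frac1K\sum_k\|\Delta_k\|_F\le K^{-1/2}+4\nu+\nu^2K^{1/2}. \tag{12}$$

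The even and odd parts of $g$ are $A$-Lipschitz and vanish on $[-c,c]$. Take $\beta(0)=0$, so that $|\beta|\le A$. For $s,\mu\ge0$,
$$|\alpha(s^2)-\alpha(\mu^2)|\le A|s-\mu|,\qquad s|\beta(s^2)-\beta(\mu^2)|\le2A|s-\mu|.$$
Both left sides vanish unless $s+\mu\ge c$, in which case $|s-\mu|\le|s^2-\mu^2|/c$.

If $M\phi=\lambda\phi$ and $Q\psi=\mu^2\psi$, then $\langle\phi,\Delta_k\psi\rangle=(\lambda^2-\mu^2)\langle\phi,P\psi\rangle$. Comparing entries in these two eigenbases, with $s=|\lambda|$, gives
$$\|\alpha(M^2)P-P\alpha(Q)\|_F\le\tfrac Ac\|\Delta_k\|_F,\qquad \|M\beta(M^2)P-MP\beta(Q)\|_F\le\tfrac{2A}c\|\Delta_k\|_F.$$

Note that $P$ commutes with $Q$ and fixes $x_{k-1}$. In (5), replace the factor $B_k$ by $M$, then $Q$ by $M^2$, and finally $x_k$ and $x_{k-1}$ by $x$. These steps cost at most $CA\nu$, $CA\|\Delta_k\|_F/c$ and $CA\nu$. The result is $\langle x,g(M)x\rangle$, so (12) proves (6). ∎

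## Appendix E: Proof of Thm. 2

Constants here depend only on $\eta$. We may assume $n_0$ is large, since otherwise the output $0$ satisfies (7). Set
$$\nu=\nu_{n_0}\ge\nu_n,\qquad K=\lceil\nu^{-2}\rceil,\qquad D=2+\lceil\eta^{-1}\log(1/\nu)\rceil.$$
Then $D+K<n_0$.

We need two lemmas. The first computes network averages by local exchanges. Let $d=\mathcal S\mathbf 1$, $\mathcal Rf=(\mathcal Sf)/d$, and $\operatorname{Av}_mf=\mathcal R^m(f/d)\big/\mathcal R^m(1/d)$.

**Lemma 4.** *On $\mathcal G_n$, for each node $i$ and $D\le m<n$, there is a vector $\omega$ with $\|\omega-\mathbf 1\|_\infty\le C\nu$ such that $(\operatorname{Av}_mf)_i(t)=\langle\omega,f(t-m)\rangle$ for all $f$.*

*Proof.* Let $d_k=S_k\mathbf 1$ and $d_*=M\mathbf 1$. Then $\|d_k-d_*\|_\infty\le\nu$ and $d_k\ge\eta/2$. Let $\pi_0$ be $n$ times the indicator of $i$, and let $\pi_k=S_k(\pi_{k-1}/d_k)$. By symmetry of the $S_k$, the identity holds with $\omega$ equal to $\pi_m/d_{m+1}$ rescaled to mean one.

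Each $\pi_k$ has mean one, and $0\le\pi_k\le2/\eta$ for $k\ge1$. Therefore $\|\pi_k-M(\pi_{k-1}/d_*)\|_1\le C\nu$ for $k\ge2$. The matrix $M\operatorname{diag}(d_*)^{-1}$ is column stochastic with entries at least $\eta/n$. It contracts mean-zero vectors by $1-\eta$ in $\|\cdot\|_1$, and it fixes $sd_*$, where $s=1/\|d_*\|_1\in[1,1/\eta]$. Hence
$$\|\pi_{m-1}-sd_*\|_1\le2(1-\eta)^{m-2}+C\nu\le C\nu.$$
It follows that $\|\pi_{m-1}/d_m-s\mathbf 1\|_1\le C\nu$. Since $\|S_mf\|_\infty\le\|f\|_1$, we obtain $\|\pi_m-sd_m\|_\infty\le C\nu$. Divide by $d_{m+1}$ and rescale. ∎

The second lemma implements arithmetic with ReLUs. A *$b$-program* is a list of at most $b$ features, beginning with its inputs and $\mathbf 1$. Each later feature is obtained from earlier ones as:

- a linear combination with coefficients at most $2^b$ in magnitude;
- a product of two features, or an application of $\mathcal S$; or
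- an entry of the nodewise inverse of a symmetric matrix of features, of order at most $b$.

An input is *admissible* if all values on which the output depends are at most $2^b$ in magnitude, and all inverted matrices have eigenvalues at least $2^{-b}$.

**Lemma 5.** *For every $b$-program, a delayed GNN of size $b^{O(1)}$ reproduces the output within $2^{-b}$, at every node and on all admissible inputs.*

*Proof.* While the maximum error is below $2^{-3b}$, each operation multiplies it by at most $2^{O(b)}$. It thus suffices to perform each operation to accuracy $2^{-O(b^2)}$.

Linear combinations, shifts and copies between layers are exact, because $f=\sigma(f)-\sigma(-f)$. By [19, Prop. 3], multiplication on $[-1,1]^2$ can be approximated within $2^{-m}$ by a ReLU network with $O(m)$ units and weights. Rescaling handles larger ranges.

A matrix $G$ to be inverted has eigenvalues in $[2^{-b-1},2^{3b}]$. With $s=2^{-3b}$,
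$$G^{-1}=s\prod_{j\ge0}\big(I+(I-sG)^{2^j}\big),$$
and $O(b)$ factors give the required accuracy. By repeated squaring, this takes polynomially many sums and products of numbers bounded by $2^{O(b)}$. The preceding argument applies to those operations. ∎

**Construction.** Let $z_a=\mathcal S^ax$ and $D_k=D+K-k$. For $0\le k\le K$, each node forms the matrix
$$G_k=\big[\operatorname{Av}_{D_k}(z_az_{a'})\big]_{0\le a,a'\le k}+\nu^{2k+2}I.$$

Fix a node and assume $\mathcal G_n$. Let $\omega_k$ be the weights of Lemma 4 for $m=D_k$, and let $\Omega_k=\operatorname{diag}(\omega_k)^{1/2}$. Let $e_0,\dots,e_K$ be orthonormal coordinate vectors of $\mathbb R^{K+1}$, and define the shift $Je_a=e_{a+1}$, $Je_K=0$. On $\mathbb R^n\oplus\mathbb R^{K+1}$, put
$$x_k=\Omega_kx\oplus\nu^{k+1}e_0,\qquad B_k=\Omega_kS_{D_k+1}\Omega_{k-1}^{-1}\oplus\nu J.$$
These are within $C\nu$ of $x\oplus0$ and $M\oplus0$, so Lemma 2 applies with noise level $C\nu$. By induction, the columns of $Z_k$ are $\Omega_kz_a(t-D_k)\oplus\nu^{k+1}e_a$ for $0\le a\le k$. Their Gram matrix is exactly $G_k$.

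Write $G_k=\begin{pmatrix}*&w^{\mathsf T}\\ w&G'\end{pmatrix}$ and $\Gamma=G_{k-1}^{-1}G'$. Then $Q_kZ_{k-1}=Z_{k-1}\Gamma$, which gives
$$\theta_k(\lambda^{2m})=e_0^{\mathsf T}G_{k-1}\Gamma^me_0,\qquad\theta_k(\lambda^{2m+1})=w^{\mathsf T}\Gamma^me_0.$$
The node can therefore evaluate $\theta_k$ on polynomials.

Let $g$ be as in (8), and let $q$ be its Bernstein polynomial of degree $K$ on $[-2,2]$. Then $|q-g|\le2A_h\nu$ there, and the coefficients of $q$ are at most $2^{O(K)}$. The node computes
$$h(0)G_0+\frac1K\sum_{k=1}^K\theta_k(q). \tag{13}$$
We have $|z_a|\le1$, the scalar denominators are at least $\eta/2$, and the eigenvalues of $G_k$ lie in $[\nu^{2K+2},K+2]$. Thus (13) is a $b$-program with $b=n_0^{O(1)}$, admissible on $\mathcal G_n$. Implement it by Lemma 5 with $2^{-b}\le\nu$, and clip the output to $[-1,1]$.

**Error.** On $\mathcal G_n$, Lemma 2 puts (13) within $CA_h\nu/c$ of $h(0)\|x\|^2+\langle x,g(M)x\rangle$ at every node. Apply Lemma 1 to $g/2$ and use the variance bound for an empirical mean. This shows that the last quantity differs from $h(0)\|X\|^2+\langle X,g(T)X\rangle$ by at most $CA_h/(c\sqrt n)$ in expectation. Passing to $\langle X,h(T)X\rangle$ costs $a_hc$, by (8). Clipping cannot increase the error, and the complement of $\mathcal G_n$ contributes at most $8/n$. ∎

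## Appendix F: Proof of Thm. 3

Let $\Lambda=A_h/\varepsilon\ge2$ and let $g$ be as in (8). Constants depend only on $\eta$ and $c$. We show that each graphon admits a good filter with moderate taps, and that the nodes can find one.

**Existence.** Convolve $g$ with a fixed smooth probability density rescaled to have support in $[-c/(8\Lambda),c/(8\Lambda)]$. The result $\tilde g$ vanishes on $[-c/2,c/2]$ and satisfies $|\tilde g-g|\le\varepsilon/8$ and $|\tilde g^{(j)}|\le C_j\Lambda^j$.

The operator $T$ has at most $B=\lfloor16/c^2\rfloor$ distinct eigenvalues outside $[-c/4,c/4]$. Let $r$ be the polynomial of least degree interpolating $\tilde g(\lambda)/\lambda^m$ at those points. The derivatives of this function up to order $B$ are at most $C(2/c)^m(\Lambda+m)^B$. By Newton's formula and the mean value theorem for divided differences, the absolute values of the coefficients of $r$ have a sum bounded in the same way.

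Put $q^\circ=\lambda^mr$. On $[-c/4,c/4]$ we have $|q^\circ|\le C2^{-m}(\Lambda+m)^B$, which is at most $\varepsilon/8$ for a suitable $m=O(\log\Lambda)$. Thus $|q^\circ-g|\le\varepsilon/8$ on the spectrum of $T$. Its degree is less than $J=m+B$, and its coefficient vector has Euclidean norm at most $N=\Lambda^{O(1)}$. Neither $J$ nor $N$ depends on $W$.

**Estimation.** Set $\gamma=(\varepsilon/(8N))^2$. Among polynomials of degree less than $J$, let $q$, with coefficient vector $\mathbf q$, minimize
$$\|q(T)X-g(T)X\|^2+\gamma|\mathbf q|^2.$$
Comparison with $q^\circ$ gives $\|q(T)X-g(T)X\|\le\varepsilon/4$ and $|\mathbf q|\le2N$. Explicitly,
$$\mathbf q=(H+\gamma I)^{-1}\mathbf b,\qquad H_{jk}=\langle X,T^{j+k}X\rangle,\qquad b_j=\langle X,T^jg(T)X\rangle.$$

Apply Thm. 2, with threshold $n_0^{-1/4}$, to the fewer than $3J$ responses $\lambda^j$ and $\lambda^jg/2$ that occur here. Each is $\Lambda^{O(1)}$-Lipschitz. The maximum estimation error over all nodes and entries has expectation at most $\Lambda^{O(1)}n_0^{-1/5}$.

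Take $n_0$ to be a sufficiently large power of $\Lambda$. With probability at least $1-\varepsilon/4$, every node then has $\hat H+\gamma I\succeq\gamma I/2$, and its solution satisfies $\sum_j|\hat q_j-q_j|\le\varepsilon/8$.

**Filtering.** Node $i$ outputs $h(0)x_i+\sum_j\hat q_j(\mathcal S^jx)_i$, implemented within $\varepsilon/8$ by Lemma 5. The total size is $\Lambda^{O(1)}$. On the preceding event,
$$\|y-h(0)x-q(\mathcal S)x\|\le\varepsilon/4.$$
By (10), with probability at least $1-\varepsilon/4$ we also have $\|q(\mathcal S)x-\Pi q(T)X\|\le\varepsilon/4$.

Finally, $F=h(0)X+q(T)X-h(T)X$ satisfies $\|F\|\le\varepsilon/4+a_hc$. It is bounded by $\Lambda^{O(1)}$, because $T$ maps $L^2$ to $L^\infty$ with norm at most one and $|h(\lambda)-h(0)|\le A_h|\lambda|$. Chebyshev's inequality gives $\|\Pi F\|\le\|F\|+\varepsilon/4$ with probability at least $1-\varepsilon/4$. Adding the three estimates proves the theorem. ∎

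## Appendix G: Proof of Thm. 4

**Upper bounds.** The response $h(\lambda)=\min\{1,\operatorname{dist}(\lambda,\mathcal Q)/\delta\}$ satisfies AS2 with $A_h=1/\delta$ and $a_h=0$. In the two cases of Definition 3, $h(T)X$ equals $X$ and $0$ respectively.

By Jackson's theorem, a polynomial $q$ of degree $O(1/\delta)$ is within $10^{-3}$ of $h$ on $[-1,1]$. If $p=0$, Lemma 1 shows that $q$ discriminates from size $O(\delta^{-2})$. Being bounded on $[-1,1]$, it has coefficients $e^{O(1/\delta)}$. For any $p$, (10) therefore shows that it discriminates from size $e^{O(1/\delta)}$.

For GNNs, apply Thm. 2 with $n_0=\lceil C\delta^{-2}\log(1/\delta)\rceil$. With probability at least $0.95$, every node obtains a number $\hat e_i$ within $10^{-4}$ of $\langle X,h(T)X\rangle$. Let $s_i$ be $10^4\hat e_i-1$ clipped to $[0,1]$, and output $x_i$ clipped to $[-s_i,s_i]$. Both operations are exact with ReLUs.

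On this event, $y=0$ in case $\mathcal Q$. In case $\mathcal P$ we get $y=x$ if $\|X\|^2\ge3\cdot10^{-4}$. For smaller signals, $\|y-x\|\le\|x\|$, which exceeds $0.1$ with probability at most $0.03$.

**Linear networks.** Let $p>0$, $\delta\le1/16$, $\mathcal Q=[-1,1/8]$ and $\mathcal P=[1/8+\delta,1]$. Suppose $q(\mathcal S)x+\tilde q(\mathcal S)\mathbf 1$ discriminates from size $n_0$. Subtracting the output for $X=0$ shows that $q(\mathcal S)x$ alone achieves error $0.2$ with probability $0.8$.

Let $X=\pm1$ on the two halves of $[0,1]$, and let $W=\frac12+\lambda X(u)X(v)$ with $|\lambda|\le1/4$. Then $TX=\lambda X$ and $\rho=1/2$. Letting $n\to\infty$ in (10) gives
$$|q|\le0.2\ \text{ on }[-\tfrac14,\tfrac18],\qquad|q-1|\le0.2\ \text{ on }[\tfrac18+\delta,\tfrac14].$$

For each $j\ge1$, apply Prop. 1 with $\lambda=0$, $y^*=0$, $r=1/3$ and $n=\max\{n_0,\lceil\log^2j\rceil,C\}$. We obtain $|q_j|\le C(n_0+\log^2j)3^j$. Hence $|q|\le Cn_0$ on $|z|\le1/4$.

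Let $m=\max_{[-1/4,1/4]}|q|\ge0.8$. Either this maximum is attained in the gap $[1/8,1/8+\delta]$, or $m\le1.2$. In both cases $|q|\ge m/2$ somewhere in the gap, while $|q(1/8)|\le m/4$. So $|q'|\ge m/(4\delta)$ at some point of the gap. Lemma 3 applied to $q/m$ gives $1/\delta\le C\log(Cn_0)$, that is, $n_0\ge e^{\Omega(1/\delta)}$.

**Arbitrary methods.** Keep the same bands. Let $X$ equal $1$, $-1$ and $0$ on sets of measure $s/2$, $s/2$ and $1-s$, and let $W=\frac12+\frac14X(u)X(v)$. Then $TX=(s/4)X$. The frequency lies in $\mathcal Q$ for $s=1/2$ and in $\mathcal P$ for $s=1/2+4\delta$.

Given $x$, the graph sequence has the same law in both cases. The Kullback–Leibler divergence between the observations therefore equals that between the laws of $x$, which is at most $64n\delta^2$.

Take $n=\max\{n_0,100\}$, so that $\|x\|>0.2$ with probability at least $0.99$. The event $\|y\|\le0.1$ then has probability at least $0.9$ in the first case and at most $0.11$ in the second. Pinsker's inequality gives $32n\delta^2\ge0.79^2$, so $n_0=\Omega(\delta^{-2})$ for every $p$. ∎
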